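# The Euler bias in Monte-Carlo filtering without ellipticity: two derivatives for each term

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the particle system of Del Moral and Jacod for a diffusion which is observed at integer times through a noisy integral, and is simulated by an Euler scheme with stepsize $1/m$. No non-degeneracy of the diffusion is assumed. If the coefficients and the test function have smoothness $\beta\ge1$ and the initial law has all moments, the bias has an expansion in powers of $1/m$ with remainder $O(m^{-\beta/2})$. This exponent is sharp for every $\beta$. The result comes from a Talay–Tubaro expansion, for general stochastic differential equations, in which each term costs exactly two derivatives. We deduce central limit theorems, and the best worst-case rate that fixed linear combinations of such particle systems can reach as a function of the number of simulated variables.

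**Keywords:** Filtering, Euler scheme, Degenerate diffusions, Error expansions, Interacting particle systems

**A.M.S. Classification:** 60H35, 60G35, 65C30, 60F05

## 1 Introduction

Del Moral and Jacod [6] proved central limit theorems for the particle filters introduced in [7]. We are concerned with their Case B, in which the state $X$ and the observation $Y$ take values in $\mathbb R^d$ and $\mathbb R^q$ and satisfy

$$dX_t=a(X_t)dt+b(X_t)dW_t,\quad \mathcal L(X_0)=\mu,\qquad dY_t=h(X_t)dt+\sigma dW'_t,\quad Y_0=0. \tag{1.1}$$

Here $\sigma$ is invertible, and $X_0$ and the Wiener processes $W,W'$ are independent. The values $y_1,\dots,y_N$ are fixed, and one wants $\pi_Nf=E(f(X_N)\mid Y_1=y_1,\dots,Y_N=y_N)$.

Of their three cases, this is the only one where an Euler scheme is used with no non-degeneracy assumption on $b$. They take $n$ particles and $n$ Euler steps per unit of time. Assuming Lipschitz first derivatives, they obtain a Gaussian limit at rate $\sqrt n$, that is $r^{1/4}$ if $r$ is the number of simulated variables. The mean of the limit is given, through formula (6.25) of [6], by the limit $V$ of the normalized strong error of the scheme.

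This mean is in fact always zero. The process $V$ starts at $0$ and solves a linear equation forced by a Wiener process independent of $W$. Hence $E(V_t\mid W)=0$, and (6.25) is linear in $V$. So the bias of the scheme is invisible at that scale, and one is led to the following question: *how much of the bias can be identified, and therefore removed, when only a given number of derivatives is assumed?*

Let $\pi^m_Nf$ be the limit, for infinitely many particles, of the procedure with stepsize $1/m$. Suppose that $\mu$ has all moments and that $a,b,h,f$ have smoothness $\beta\ge1$ in the sense of Section 2. The value $\beta=1$ means Lipschitz, and $\beta=2$ is the assumption of [6]. We prove that

$$\pi^m_Nf=\pi_Nf+\sum_{1\le i<\beta/2}\frac{M_if}{m^i}+O(m^{-\beta/2}). \tag{1.2}$$

Thus a remainder $O(m^{-k})$ needs $2k$ derivatives. The statement is completed in two directions.

- For every $\beta$ there is an example in which $m^{\beta/2}$ times the remainder oscillates forever.
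- Let $\beta$ be an integer. If the data are $\beta$ times differentiable everywhere, or if $\mu$ is absolutely continuous, the sum extends to $i\le\beta/2$ and the remainder is $o(m^{-\beta/2})$.

By extrapolation, (1.2) gives the rate $r^{\beta/(2\beta+2)}$. This is $r^{1/4}$ for $\beta=1$, is $r^{1/3}$ for $\beta=2$, and approaches $r^{1/2}$ as $\beta$ grows.

Behind (1.2) is a result on the Euler scheme alone, Theorem 4.1. Expansions of the weak error go back to Talay and Tubaro [18], for infinitely differentiable data. Their argument, as usually written, needs at least $2k+2$ derivatives for a remainder $O(m^{-k})$, hence four for weak order one; see [10], and [13] for degenerate equations in Hölder classes. The duality method of Clément, Kohatsu-Higa and Lamberton [5] gives the first term with three derivatives. Under non-degeneracy one can treat measurable test functions with smooth coefficients [2], and obtain order $\beta/2$ for Hölder coefficients with $\beta<2$ ([14], see also [11]). We know of no earlier expansion to arbitrary order with the sharp number of derivatives.

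We keep the recursion of [18] and estimate it differently. The highest derivative in each term contains a differentiation in the direction of the noise, and such a differentiation costs nothing once it is integrated in time. This is the energy inequality for degenerate parabolic equations [12]. In the language of backward equations it appears in Peng's adjoint processes [16] and in Zhang's regularity theorem [19]. Two things are new here: the whole recursion preserves this structure (Lemma 2.1), and the inequality holds without loss along the Euler scheme, up to the critical scale $m^{-1/2}$ (Lemma 3.2). The use of almost everywhere differentiability has precedents in [1] for Riemann sums and in [17] for the strong error in dimension one.

Sections 2 to 4 deal with a general equation. Section 5 returns to the filter, and Section 6 contains the example. In Section 7 we express the results in terms of $r$.

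## 2 The Euler scheme in a general case

**1)** We consider on $[0,N]$ an $\mathbb R^{d'}$-valued process and its Euler scheme:

$$d\xi_t=\sum_{j=0}^dA_j(t,\xi_t)\,dW^j_t,\qquad d\xi^m_t=\sum_{j=0}^dA_j(t,\xi^m_{\eta(t)})\,dW^j_t,\qquad \xi^m_0=\xi_0. \tag{2.1}$$

Here $W^0_t=t$, $\eta(t)=[mt]/m$, and $\xi_0$ is independent of $W$. The functions $A_j(t,\cdot)$ do not vary with $t$ inside each interval $[s-1,s)$, $s=1,\dots,N$, and we often omit $t$. The index $j$ runs through $0,\dots,d$ and the index $l$ through $1,\dots,d$. We write $\langle x\rangle=1+|x|$.

For $\beta\ge1$, let $\bar\beta$ be the largest integer strictly smaller than $\beta$. The class $\mathcal C^\beta$ consists of the Lipschitz functions $g$ whose derivatives of orders $1,\dots,\bar\beta$ exist and are bounded, with $\nabla^{\bar\beta}g$ Hölder of exponent $\beta-\bar\beta$. The class $\mathcal C^\beta_{\rm pol}$ is defined in the same way, except that the bounds on the unit ball centered at $x$ may grow polynomially in $x$. In particular, functions in $\mathcal C^2$ have Lipschitz gradients but need not be twice differentiable.

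**Hypothesis (H-$\beta$):** The $A_j(t,\cdot)$ are in $\mathcal C^\beta$, the test function $F$ is in $\mathcal C^\beta_{\rm pol}$, and $\xi_0$ has all moments.

**Hypothesis (H$'$-$\beta$):** We have (H-$\beta$), and $\beta$ is an integer. Moreover $\nabla^{\beta-1}A_j(t,\cdot)$ is differentiable at $\xi_t$ for $dt\otimes P$-almost all $(t,\omega)$, and $\nabla^{\beta-1}F$ is a.s. differentiable at $\xi_N$.

We assume (H-$\beta$) up to the end of Section 4. We use freely the standard facts that $\sup_t|\xi_t|$ and $\sup_t|\xi^m_t|$ have bounded moments of all orders, and that for every $\rho\ge2$

$$\|\xi^m_t-\xi_t\|_\rho+\|\xi^m_t-\xi^m_{\eta(t)}\|_\rho\le C_\rho\, m^{-1/2}. \tag{2.2}$$

**2)** Let $\chi$ be smooth and compactly supported, with integral $1$ and with vanishing moments of orders $1,\dots,\bar\beta+1$. For $\varepsilon\in(0,1]$, let $g^\varepsilon$ be the convolution of $g$ with $\varepsilon^{-d'}\chi(\cdot/\varepsilon)$. For integers $p\ge0$ set

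$$\nu_p=\max(1,\varepsilon^{\beta-1-p}).$$

Since $\beta\ge1$, we have

$$\nu_0=1,\qquad \nu_p\nu_{p'}\le\nu_{p+p'},\qquad \varepsilon\nu_{p+1}\le\nu_p\le\nu_{p+1}. \tag{2.3}$$

Below, the constants $C$ and $\kappa$ change from line to line and never depend on $\varepsilon$ or $m$. Taylor's formula gives, for each $\alpha\ge1$,

$$|A_j^\varepsilon-A_j|\le C\varepsilon^\beta,\quad |\nabla^\alpha A^\varepsilon_j|\le C\nu_{\alpha-1},\quad |F^\varepsilon-F|\le C\varepsilon^\beta\langle x\rangle^\kappa,\quad|\nabla^\alpha F^\varepsilon|\le C\nu_{\alpha-1}\langle x\rangle^\kappa. \tag{2.4}$$

*From here to the end of Section 3 we work with the regularized data $A^\varepsilon_j,F^\varepsilon$, and we drop the superscript $\varepsilon$.* The moment bounds and (2.2) are uniform in $\varepsilon$.

**3)** Let $L$ be the generator of $\xi$. Let $L^x$ be the generator with coefficients frozen at $x$, acting on a variable $z$. We set

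$$D_lw=A_l\cdot\nabla w,\qquad \Delta_j=A_j(x)-A_j(z),\qquad \Lambda_\ell w(t,x)=(\partial_t+L^x)^\ell w(t,z)\big|_{z=x}.$$

Then $\Lambda_1=\partial_t+L$, and at the point $z$

$$(L^x-L)w=\Delta_0\cdot\nabla w+\sum_l\Big(\Delta_l\cdot D_l\nabla w+\tfrac12\nabla^2w(\Delta_l,\Delta_l)\Big). \tag{2.5}$$

Following [18], we define $u_0,u_1,\dots$ by $u_0(N,\cdot)=F$, by $u_i(N,\cdot)=0$ for $i\ge1$, and by

$$(\partial_t+L)u_i=-S_i,\qquad S_0=0,\qquad S_i=\sum_{\ell=1}^i\frac{\Lambda_{\ell+1}u_{i-\ell}}{(\ell+1)!}. \tag{2.6}$$

The regularized data are smooth. So these functions, given by the Feynman–Kac formula, are continuous in time together with their space derivatives. They are smooth on each strip $[s-1,s]\times\mathbb R^{d'}$, with derivatives of polynomial growth. We put $c^\varepsilon_i=E(u_i(0,\xi_0))$.

Fix $k\ge1$ and write $\tau=1/m$. Let $t$ be a grid time, and condition on $\xi^m_t=x$. On $[0,\tau]$, the $\ell$-th derivative of $\theta\mapsto E(u_i(t+\theta,\xi^m_{t+\theta}))$ is $E((\partial_t+L^x)^\ell u_i(t+\theta,\xi^m_{t+\theta}))$. We apply Taylor's formula of order $k-i$ with integral remainder, multiply by $\tau^i$, and sum over $i<k$.

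For $1\le p\le k$, the coefficient of $\tau^p$ in the polynomial part is $\sum_{\ell=1}^p\Lambda_\ell u_{p-\ell}/\ell!$, which vanishes by (2.6). Summing the remainders over all steps yields

$$\Big|E(F(\xi^m_N))-\sum_{i<k}\frac{c_i^\varepsilon}{m^i}\Big|\le\frac1{m^k}\sum_{i<k}E\int_0^N\big|(\partial_t+L^x)^{k-i+1}u_i(t,z)\big|_{x=\xi^m_{\eta(t)},\,z=\xi^m_t}\,dt. \tag{2.7}$$

**4)** We now count derivatives in (2.7). A *monomial of weight $p$* is a product, possibly empty, of components of tensors $\nabla^\alpha A_j$ with $\alpha\ge0$, in which the numbers $(\alpha-1)^+$ add up to at most $p$. By (2.3) and (2.4), it is bounded by $C\nu_p\langle x\rangle^\kappa$.

The tensors $\nabla^nu_i$ with $n\ge1$ will be called *jets*. We give $\nabla^nu_i$ the weight $2i+n-1$, and we order the jets lexicographically by $(i,n)$.

Let $\mathcal S_p$ be the set of finite linear combinations of products $Qw$, where $Q$ is a monomial, $w$ is a component of a jet, and the two weights add up to at most $p$. Let $\mathcal H_p$ be the larger set in which products $Q\,D_lw$ are also allowed, with the same restriction on the weights of $Q$ and $w$. In other words, *one* operator $D_l$ is free in $\mathcal H_p$. We put $\mathcal H_{-1}=\{0\}$.

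These are formal expressions, whose numerical coefficients never depend on $\varepsilon$. Directly from the definitions,

$$\mathcal H_p\subset\mathcal S_{p+1},\qquad \nabla\mathcal H_p\subset\mathcal H_{p+1}. \tag{2.8}$$

**Lemma 2.1** *The following holds for all $i\ge0$.*

*a) $S_i$ belongs to $\mathcal H_{2i-1}$ and involves only $u_0,\dots,u_{i-1}$.*

*b) Each jet $w=\nabla^nu_i$, of weight $p$, satisfies*

$$(\partial_t+L)w=-\Big(G_0w+\sum_lG_lD_lw+g\Big). \tag{2.9}$$

*The entries of the matrices $G_j$ are polynomials in the first derivatives of the coefficients, hence are bounded. The term $g$ is in $\mathcal H_p$ and involves only jets preceding $w$.*

*c) For $\ell\ge0$, the function $(\partial_t+L^x)^{\ell+1}u_i(t,z)$ is a finite sum of terms $Q(x)\,\Pi\,g(t,z)$. Here $Q$ is a monomial of weight $0$, $\Pi$ is a product of $e\in\{0,1,2\}$ components of the $\Delta_j$, and $g\in\mathcal H_{2i+2\ell-1+e}$ involves only $u_0,\dots,u_i$.*

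**Proof.** We use induction on $i$. Claim (a) is trivial for $i=0$. Suppose that (a) holds up to $i$, and (b) and (c) up to $i-1$.

1) Apply $\nabla^n$ to (2.6). By (2.8), $\nabla^nS_i\in\mathcal H_p$. Apart from $Lw$, Leibniz' formula for $\nabla^nLu_i$ produces terms of three types, with $\alpha,\alpha'\ge1$:

$$\nabla^\alpha A_0\;\nabla^{n-\alpha+1}u_i,\qquad \nabla^\alpha A_l\;D_l\nabla^{n-\alpha+1}u_i,\qquad \nabla^\alpha A_l\;\nabla^{\alpha'}A_l\;\nabla^{n-\alpha-\alpha'+2}u_i.$$

All of them are in $\mathcal H_p$. They contain $w$ itself only when $\alpha=1$ for the first two types, and $\alpha=\alpha'=1$ for the third. Otherwise they contain a preceding jet. This proves (b).

2) We have $Lw=A_0\cdot\nabla w+\frac12\sum_lA_l\cdot D_l\nabla w\in\mathcal H_{p+1}$. Hence (2.9) gives $\partial_tw\in\mathcal H_{p+1}$. Monomials do not depend on time inside a strip. So for expressions involving only $u_0,\dots,u_i$, and for any $p'$,

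$$\partial_t\mathcal H_{p'}\subset\partial_t\mathcal S_{p'+1}\subset\mathcal H_{p'+2}. \tag{2.10}$$

3) For $\ell=0$, claim (c) follows from (2.5) and (2.6). Indeed $S_i\in\mathcal H_{2i-1}$, the tensors $\nabla u_i$ and $D_l\nabla u_i$ are in $\mathcal H_{2i}$, and $\nabla^2u_i\in\mathcal H_{2i+1}$.

Now consider a term $Q\Pi g$ with $g\in\mathcal H_{p'}$, and follow the number $p'-e$. A time derivative raises it by $2$, by (2.10). A derivative in $z$ raises it by $1$: either it falls on $g$, or it replaces one factor of $\Pi$ by a first derivative of a coefficient, which has weight $0$. Since $L^x$ is of order two, (c) follows for all $\ell$.

4) At $z=x$ the terms with $e\ge1$ vanish. Hence $\Lambda_{\ell+1}u_{i'}\in\mathcal H_{2i'+2\ell-1}$ for $i'\le i$. In view of (2.6), this gives (a) for $i+1$. $\square$

## 3 Estimates along the diffusion and along the scheme

**1)** We use a standard result on backward equations ([4], Proposition 3.2 and Theorem 4.2). Let the $G_j$ be bounded progressive matrix-valued processes, let $g$ be progressive, and let $\rho\ge2$. Whenever the right side of (3.1) is finite, the equation

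$$dU_t=-\Big(G_0U_t+\sum_lG_lZ^l_t+g_t\Big)dt+\sum_lZ^l_tdW^l_t$$

with given terminal value $U_N$ has a unique solution for which the left side is finite, and

$$\Big\|\sup_t|U_t|\Big\|_\rho+\Big\|\Big(\int|Z_t|^2dt\Big)^{1/2}\Big\|_\rho\le C\Big(\|U_N\|_\rho+\Big\|\int|g_t|dt\Big\|_\rho\Big). \tag{3.1}$$

The constant depends only on $\rho$, $N$, the dimensions and the bound on the $G_j$.

**Lemma 3.1** *A jet $w$ of weight $p$ satisfies $|w(t,x)|\le C\nu_p\langle x\rangle^\kappa$.*

**Proof.** Start the diffusion from $x$ at time $t$. By (2.9) and Itô's formula, the values $(U,Z^l)$ of $(w,D_lw)$ along its path solve an equation of the above type. We show, by induction on the jets, that the left side of (3.1) is at most $C\nu_p\langle x\rangle^\kappa$ for every $\rho$.

The terminal value is $0$ or $\nabla^{p+1}F(\xi_N)$, and is controlled by (2.4). The term $g$ is a sum of products $Qw'$ and $QD_lw'$, where $w'$ is a preceding jet of some weight $p'\le p$, and $|Q|\le C\nu_{p-p'}\langle\cdot\rangle^\kappa$. Hölder's inequality, the induction hypothesis and (2.3) give the required bound. The lemma follows by looking at $U_t$. $\square$

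**2)** The next lemma is the main estimate. The supremum bound on $D_lw$ is only $\nu_{p+1}$, which can be $\varepsilon^{-1}$ times larger than $\nu_p$.

**Lemma 3.2** *If $m\ge\varepsilon^{-2}$, a jet $w$ of weight $p$ satisfies*

$$E\int_0^N|D_lw(t,\xi^m_t)|^2dt\le C\nu_p^2.$$

**Proof.** A direct application of Itô's formula would lose one derivative. We avoid this by first averaging over translations of the path.

1) Let $\vartheta$ be smooth, with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $|v|\le2$, put $z=\xi^m_t+\varepsilon v$ and $x=\xi^m_{\eta(t)}$. For a function $g$ set

$$I(g)=E\int_0^Ndt\int\vartheta(v)^2|g(t,z)|^2dv.$$

We first prove, by induction on the jets, that

$$I(D_lw)\le C\nu_p^2. \tag{3.2}$$

The letter $\Theta$ will denote any quantity of the form $C(1+|\xi^m_t|+|\xi^m_t-x|/\varepsilon)^\kappa$. By (2.2) and $m\ge\varepsilon^{-2}$, its moments are bounded uniformly in $t,m,\varepsilon$. We have $|\Delta_j|\le\varepsilon\Theta$.

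Let $\Phi=|w|^2$. By Itô's formula and Lemma 3.1,

$$E\int_0^Ndt\int\vartheta^2\,(\partial_t+L^x)\Phi(t,z)\,dv\le C\nu_p^2. \tag{3.3}$$

2) We bound the integrand from below. First, (2.9) and Lemma 3.1 give

$$(\partial_t+L)\Phi=\sum_l|D_lw|^2-2w\cdot\Big(G_0w+\sum_lG_lD_lw+g\Big)\ge\frac12\sum_l|D_lw|^2-\Theta\nu_p^2-\Theta\nu_p|g|.$$

Next, Lemma 3.1 and (2.3) yield $\varepsilon|\nabla\Phi|+\varepsilon^2|\nabla^2\Phi|\le\Theta\nu_p^2$. Also, $D_l\nabla\Phi$ and $\nabla D_l\Phi$ differ by at most $C|\nabla\Phi|$. So (2.5) gives

$$(L^x-L)\Phi\ge\sum_l\Delta_l\cdot\nabla(D_l\Phi)-\Theta\nu_p^2.$$

We integrate the last sum by parts in $v$. We have $\nabla_z=\varepsilon^{-1}\nabla_v$ and $|\nabla_v\Delta_l|\le C\varepsilon$, hence $|{\rm div}_v(\vartheta^2\Delta_l)|\le\varepsilon\Theta\vartheta$. Since $|D_l\Phi|\le2|w||D_lw|$, we obtain

$$\Big|\int\vartheta^2\,\Delta_l\cdot\nabla(D_l\Phi)\,dv\Big|\le\Theta\nu_p\int\vartheta|D_lw|\,dv\le\frac14\int\vartheta^2|D_lw|^2dv+\Theta\nu_p^2.$$

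Inserting these bounds into (3.3) gives

$$\frac14\sum_lI(D_lw)\le C\nu_p^2+\nu_p\,E\int_0^N\Theta\int\vartheta^2|g(t,z)|\,dv\,dt.$$

Now $g\in\mathcal H_p$ involves only preceding jets. By Lemma 3.1, the induction hypothesis, the Cauchy–Schwarz inequality and (2.3), the last expectation is at most $C\nu_p$. This proves (3.2).

3) Sobolev's inequality on the unit ball, in the variable $v$, yields

$$E\int_0^N|D_lw(t,\xi^m_t)|^2dt\le C\sum_{\alpha=0}^{d'}\varepsilon^{2\alpha}\,I(\nabla^\alpha D_lw).$$

By Leibniz' formula, $\nabla^\alpha D_lw-D_l\nabla^\alpha w\in\mathcal S_{p+\alpha}$. So Lemma 3.1, together with (3.2) for the jet $\nabla^\alpha w$, gives $I(\nabla^\alpha D_lw)\le C\nu_{p+\alpha}^2$. Since $\varepsilon^\alpha\nu_{p+\alpha}\le\nu_p$, the proof is complete. $\square$

**Proposition 3.3** *For each $k\ge1$, the regularized data satisfy, for all $m\ge\varepsilon^{-2}$,*

$$\Big|E(F(\xi^m_N))-\sum_{i<k}\frac{c^\varepsilon_i}{m^i}\Big|\le C\,\frac{\nu_{2k-1}}{m^k}.$$

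**Proof.** Apply Lemma 2.1-c with $\ell=k-i$. Each integrand in (2.7) is then bounded by a sum of terms $\varepsilon^e\Theta|g(t,\xi^m_t)|$ with $g\in\mathcal H_{2k-1+e}$. By Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality, each such term contributes at most $C\varepsilon^e\nu_{2k-1+e}\le C\nu_{2k-1}$. $\square$

## 4 A general expansion theorem

We return to the original data. We write $\xi^\varepsilon$ and $\xi^{\varepsilon,m}$ for the processes (2.1) with regularized coefficients.

**Theorem 4.1** *a) Under (H-$\beta$) there are numbers $c_i$, with $c_0=E(F(\xi_N))$, such that*

$$E(F(\xi^m_N))=\sum_{0\le i<\beta/2}\frac{c_i}{m^i}+O(m^{-\beta/2}).$$

*b) Under (H$'$-$\beta$) we have, with one more coefficient if $\beta$ is even,*

$$E(F(\xi^m_N))=\sum_{0\le i\le\beta/2}\frac{c_i}{m^i}+o(m^{-\beta/2}).$$

**Proof.** 1) Set $E_m=E(F(\xi^m_N))$ and

$$R(\varepsilon)=\sup_{m\ge\varepsilon^{-2}}|E(F^\varepsilon(\xi^{\varepsilon,m}_N))-E_m|.$$

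By Gronwall's lemma and the bounds on first derivatives in (2.4),

$$|E(F^\varepsilon(\xi^{\varepsilon,m}_N))-E_m|\le C\sum_j\Big(E\int_0^N|(A^\varepsilon_j-A_j)(\xi^m_{\eta(t)})|^2dt\Big)^{1/2}+E|(F^\varepsilon-F)(\xi^m_N)|. \tag{4.1}$$

Hence $R(\varepsilon)\le C\varepsilon^\beta$.

From now on $\varepsilon$ is a negative power of $2$. Let $k$ be an integer with $2k\ge\beta$, so that $\nu_{2k-1}=\varepsilon^{\beta-2k}$. Let $K\ge1$ be an integer. Proposition 3.3 gives, with $C$ independent of $K$,

$$\Big|E_m-\sum_{i<k}\frac{c_i^\varepsilon}{m^i}\Big|\le R(\varepsilon)+C\varepsilon^\beta K^{-k}\qquad\text{if } m\ge K\varepsilon^{-2}. \tag{4.2}$$

We use this for $\varepsilon$ and for $\varepsilon/2$, at the $k$ values $m=4\ell K\varepsilon^{-2}$, $\ell=1,\dots,k$. A polynomial of degree less than $k$ is controlled by its values at $1,1/2,\dots,1/k$. After rescaling, we get for $i<k$

$$|c_i^\varepsilon-c_i^{\varepsilon/2}|\le C\big(R(\varepsilon)+R(\varepsilon/2)+\varepsilon^\beta K^{-k}\big)(K\varepsilon^{-2})^i. \tag{4.3}$$

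2) For (a), take $K=1$ and the smallest possible $k$. Then $i<k$ means $2i<\beta$. By (4.3), $c^\varepsilon_i$ has a limit $c_i$, and $|c_i^\varepsilon-c_i|\le C\varepsilon^{\beta-2i}$. Given $m\ge4$, we choose $\varepsilon$ with $\varepsilon^{-2}\le m<4\varepsilon^{-2}$ and apply (4.2). This gives the expansion, and letting $m\to\infty$ identifies $c_0$.

3) Assume now (H$'$-$\beta$). We claim that $R(\varepsilon)=o(\varepsilon^\beta)$.

Let $x$ be a point where $\nabla^{\beta-1}A_j$ is differentiable. Then $A_j(x+v)$ is a polynomial of degree $\beta$ in $v$, up to $o(|v|^\beta)$. Convolution with $\chi$ preserves such polynomials, so

$$(A^\varepsilon_j-A_j)(x+v)=o\big((|v|+\varepsilon)^\beta\big)\qquad\text{as }|v|+\varepsilon\to0.$$

Take $x=\xi_t$ and $v=\xi^m_{\eta(t)}-\xi_t$, for any choice of $m=m(\varepsilon)\ge\varepsilon^{-2}$. By (2.2), $v/\varepsilon$ is bounded in $L^2$. Hence the bounded processes $\varepsilon^{-\beta}(A_j^\varepsilon-A_j)(\xi^m_{\eta(t)})$ tend to $0$ in $dt\otimes P$-measure. The same argument applies to $F$, with uniform integrability in place of boundedness. The claim follows from (4.1).

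Take $k=[\beta/2]+1$. By (4.3), $\limsup_{\varepsilon\to0}\varepsilon^{2i-\beta}|c_i^\varepsilon-c_i^{\varepsilon/2}|\le CK^{i-k}$ for every $K$, so this upper limit is $0$. Summing over dyadic scales gives

$$c^\varepsilon_i-c_i=o(\varepsilon^{\beta-2i})\qquad\text{if }2i<\beta. \tag{4.4}$$

4) If $\beta$ is even, we must also show that $c^\varepsilon_{\beta/2}=E\int_0^NS_{\beta/2}(t,\xi^\varepsilon_t)dt$ converges. By Lemma 2.1, $S_{\beta/2}\in\mathcal H_{\beta-1}$. The equations (2.9) for the jets of weight at most $\beta-1$ form a finite triangular system. Along $\xi^\varepsilon$ they become linear backward equations. Their coefficients and terminal values, and the monomials in $S_{\beta/2}$, involve only derivatives of the data of order at most $\beta$.

We have $\|\xi_t^\varepsilon-\xi_t\|_\rho\le C\varepsilon^\beta$. If $\nabla^{\beta-1}A_j$ is differentiable at $x$ and $v=O(\varepsilon)$, then

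$$\nabla^\beta A_j^\varepsilon(x+v)=\varepsilon^{-1}\int\nabla^{\beta-1}A_j(x+v-\varepsilon v')\otimes\nabla\chi(v')\,dv'\ \longrightarrow\ \nabla^\beta A_j(x).$$

Using (2.4), we deduce that for $\alpha\le\beta$ and all $\rho$,

$$\nabla^\alpha A^\varepsilon_j(\xi^\varepsilon_t)\to\nabla^\alpha A_j(\xi_t)\ \text{ in }L^\rho(dt\otimes P),\qquad \nabla^\alpha F^\varepsilon(\xi^\varepsilon_N)\to\nabla^\alpha F(\xi_N)\ \text{ in }L^\rho .$$

Consider the triangular system of backward equations with these limiting data. Apply (3.1) to the differences of the solutions, one equation after another. The solutions converge in the norms on the left of (3.1), for every $\rho$. Hence $c^\varepsilon_{\beta/2}$ has a limit $c_{\beta/2}$, and (4.4) also holds when $2i=\beta$.

5) Fix $K$. Given a large $m$, choose $\varepsilon$ with $K\varepsilon^{-2}\le m<4K\varepsilon^{-2}$. By (4.2), Step 3 and (4.4),

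$$\limsup_m\ m^{\beta/2}\Big|E_m-\sum_{i\le\beta/2}\frac{c_i}{m^i}\Big|\le CK^{\beta/2-k}.$$

Since $k>\beta/2$ and $K$ is arbitrary, (b) follows. $\square$

## 5 Case B

**1)** We come back to (1.1), with one of the following assumptions.

**(B-$\beta$):** The functions $a,b,h$ are in $\mathcal C^\beta$, the function $f$ is in $\mathcal C^\beta_{\rm pol}$, and $\mu$ has all moments.

**(B$'$-$\beta$):** We have (B-$\beta$), and $\beta$ is an integer. Moreover, either $a,b,h,f$ are $\beta$ times differentiable at every point, or $\mu$ is absolutely continuous.

Let $\phi$ be the density of $\mathcal N(0,\sigma\sigma^*)$, and put $\phi_s(z)=\phi(y_s-y_{s-1}-z)$, with $y_0=0$. With $X^m$ the Euler scheme, set

$$H_sg(x)=E_x\Big(g(X_1)\,\phi_s\Big(\int_0^1h(X_t)dt\Big)\Big),\qquad H^m_sg(x)=E_x\Big(g(X^m_1)\,\phi_s\Big(\frac1m\sum_{i=1}^mh(X^m_{i/m})\Big)\Big).$$

The kernels $H'_s$ and $H'^m_s$ are defined in the same way, with $\phi_s^2$ in place of $\phi_s$. If $\gamma_s=\mu H_1\cdots H_s$, the filter is $\pi_s=\gamma_s/\gamma_s1$. We define $\gamma^m_s$ and $\pi^m_s$ similarly from the $H^m_s$.

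**Theorem 5.1** *Under (B-$\beta$) there are numbers $M_if$ for which (1.2) holds. Under (B$'$-$\beta$) it holds with the sum extended to $i\le\beta/2$ and with remainder $o(m^{-\beta/2})$.*

**Proof.** 1) Let $\xi$ have the components

$$X_t,\qquad X^{(s)}_t=X_{t\wedge s}\quad(0\le s\le N),\qquad Z^{(s)}_t=\int_0^t1_{[s-1,s)}(v)h(X_v)dv\quad(1\le s\le N).$$

It solves an equation (2.1) whose coefficients are in $\mathcal C^\beta$ and depend on the component $X$ only.

The Euler scheme for $Z^{(s)}$ is a left Riemann sum. It differs from the right sum in $H^m_s$ by $(h(X^m_s)-h(X^m_{s-1}))/m$. Hence $\gamma^m_Nf=E(F_{1/m}(\xi^m_N))$, where

$$F_\tau=f(x^{(N)})\prod_{s=1}^N\phi_s\Big(z^{(s)}+\tau\big(h(x^{(s)})-h(x^{(s-1)})\big)\Big).$$

Taylor's formula in $\tau$ gives $F_\tau=\sum_{i\le\beta/2}\tau^iF^{(i)}+O(\tau^{[\beta/2]+1}\langle\cdot\rangle^\kappa)$. Each $F^{(i)}$ is a sum of products of $f(x^{(N)})$, of components of the $h(x^{(s)})$, and of derivatives of the $\phi_s$ at $z^{(s)}$. So $F^{(i)}\in\mathcal C^\beta_{\rm pol}$.

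Theorem 4.1-a, applied to each $F^{(i)}$, gives expansions of $\gamma^m_Nf$ and $\gamma^m_N1$. Since $\gamma_N1>0$, their quotient has the expansion (1.2).

2) For the second claim we check (H$'$-$\beta$). This is immediate for everywhere differentiable data. If $\mu$ is absolutely continuous, then by Rademacher's theorem it suffices to show that every $X_t$ has an absolutely continuous law. This is known [3], and we recall a short argument.

By monotone approximation we may suppose that $\mu$ has a density bounded by some $K$. The regularized equation generates a flow of diffeomorphisms. Its Jacobian determinant $\mathcal J_t$ satisfies $E|\log\mathcal J_t|\le C$ uniformly in $\varepsilon$ and in the starting point, because $\log\mathcal J_t$ is an Itô process whose coefficients involve only first derivatives.

For an open set $O$ and $\delta\in(0,1)$, a change of variables gives

$$P(X^\varepsilon_t\in O)\le \frac C{|\log\delta|}+\frac K\delta\,{\rm Leb}(O).$$

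Letting $\varepsilon\to0$ gives the same bound for $X_t$. We cover a null set by open sets of arbitrarily small measure, and then let $\delta\to0$. $\square$

By Fubini's theorem, Step 2 also shows the following. For given $a,b,h,f$ as in (B-$\beta$), with $\beta$ an integer, the second conclusion holds when $\mu$ is the Dirac mass at Lebesgue-almost any point.

**2)** We now describe the particle system, which starts from $\Psi^{n,m}_0=\mu$. At step $s$ we draw $n$ independent points from $\Psi^{n,m}_{s-1}$. From each of them we run $m$ Euler steps $x_1,\dots,x_m$, and we give the endpoint $x_m$ the mass $\frac1n\phi_s(\frac1m\sum_ih(x_i))$. This defines a measure $\Xi_s$, and $\Psi^{n,m}_s=\Xi_s/\Xi_s1$. For $m=n$ this is Subcase B-2 of [6].

With $g_s=H_{s+1}\cdots H_N(f-\pi_Nf)$, the variance found in [6] is

$$\Gamma_Nf=\sum_{s=1}^N\Big(\frac{\gamma_{s-1}1}{\gamma_N1}\Big)^2\pi_{s-1}H'_s(g_s^2).$$

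The argument of [6] adapts to an arbitrary number of steps, provided we center at $\pi^m_N$.

**Proposition 5.2** *Assume (B-1) and let $m=m_n\to\infty$. Then $\sqrt n(\Psi^{n,m}_Nf-\pi^m_Nf)$ converges in law to $\mathcal N(0,\Gamma_Nf)$.*

**Proof.** Call a sequence of Borel functions $g^n$ *regular with limit $g$* if $|g^n|\le C\langle x\rangle^\kappa$, the function $g$ is continuous, and $g^n\to g$ locally uniformly. The strong convergence of the scheme is locally uniform in the starting point. So $H^m_sg^n$ and $H'^m_sg^n$ are again regular, with limits $H_sg$ and $H'_sg$.

We drop the superscripts of $\Psi$. Given the first $s-1$ steps, $\Xi_sg^n$ is the average of $n$ i.i.d. variables with mean $\Psi_{s-1}H^m_sg^n$ and second moment $\Psi_{s-1}H'^m_s((g^n)^2)$. By induction on $s$, we get $\Xi_sg^n\to\pi_{s-1}H_sg$ and $\Psi_sg^n\to\pi_sg$ in probability, for every regular sequence. In particular $\zeta_s:=\prod_{s'\le s}\Xi_{s'}1\to\gamma_s1$.

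The sequence $g^n_s=H^m_{s+1}\cdots H^m_N(f-\pi^m_Nf)$ is regular with limit $g_s$, and $\mu g^n_0=0$. Telescoping gives

$$\zeta_N\big(\Psi_Nf-\pi^m_Nf\big)=\sum_{s=1}^N\zeta_{s-1}\big(\Xi_sg^n_s-\Psi_{s-1}H^m_sg^n_s\big).$$

Conditionally on the preceding steps, the $s$-th bracket is an average of $n$ centered i.i.d. variables. Their variance tends in probability to $\pi_{s-1}H'_s(g_s^2)$, because $\pi_{s-1}H_sg_s=0$. Their fourth moment is bounded in probability.

So the conditional characteristic function of $\sqrt n$ times the bracket converges in probability to a deterministic Gaussian one. By successive conditioning, the $N$ normalized brackets converge jointly to independent centered Gaussian variables, and the result follows. $\square$

## 6 The remainder cannot be improved

We show that no fixed combination of stepsizes removes the remainder in (1.2). We use the familiar fact that the Euler scheme drifts off an invariant circle.

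**Theorem 6.1** *Let $\beta\ge1$, and let $\lambda_1,\dots,\lambda_J$ be real numbers with sum $1$. There are $\theta>0$, a complex number $B\ne0$, and two models satisfying (B-$\beta$), for which*

$$m^{\beta/2}\Big(\sum_{j=1}^J\lambda_j\pi^{jm}_1f-\pi_1f\Big)$$

*equals ${\rm Re}(Bm^{-\mathrm i\theta/2})+o(1)$ and ${\rm Im}(Bm^{-\mathrm i\theta/2})+o(1)$ respectively. In both models $d=2$, $q=N=1$, the law $\mu$ is a Dirac mass, the functions $a,b,f$ are linear, and $\Gamma_1f>0$.*

**Proof.** 1) We identify $\mathbb R^2$ with $\mathbb C$ and take

$$dX_t=-\tfrac12X_tdt+\mathrm iX_tdW^1_t,\qquad X_0=1,\qquad f(x)={\rm Im}\,x,\qquad\sigma=1,\qquad y_1=1.$$

Thus $X_t=e^{\mathrm iW^1_t}$. Let $\psi$ be the real part, or the imaginary part, of $|v|^{\beta+\mathrm i\theta}$, multiplied by a smooth cutoff which equals $1$ near $0$ and vanishes for $|v|\ge1/2$. Put $h(x)=f(x)\psi(|x|-1)$.

Away from $0$, the derivative of order $\alpha$ of $\psi$ is $O(|v|^{\beta-\alpha})$. Hence $h\in\mathcal C^\beta$. Since $h(X_t)=0$, we have $\pi_1f=E(\sin W^1_1)=0$ and $\Gamma_1f=E(\sin^2W^1_1)>0$.

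2) The variable $Z^m=\frac1m\sum_{i=1}^mh(X^m_{i/m})$ is bounded. By (2.2) it is $O(m^{-\beta/2})$ in every $L^\rho$. The weight $\phi_1(Z^m)$ is proportional to $\exp(Z^m-(Z^m)^2/2)$, and $E(f(X^m_1))=0$. Therefore

$$\pi^m_1f=E(f(X^m_1)Z^m)+O(m^{-\beta}).$$

Conditioning at time $i/m$ gives

$$E(f(X^m_1)Z^m)=\frac1m\sum_{i=1}^m\Big(1-\frac1{2m}\Big)^{m-i}E\Big(f(X^m_{i/m})^2\,\psi(|X^m_{i/m}|-1)\Big). \tag{6.1}$$

Let $\delta_k$ denote the increments of $W^1$ on the grid. Then

$$|X^m_{i/m}|^2=\prod_{k\le i}\Big(1+\delta_k^2-\frac1m+\frac1{4m^2}\Big).$$

Suppose that $i/m\to t$. The pair $\big(W^1_{i/m},\sqrt m\sum_{k\le i}(\delta_k^2-\frac1m)\big)$ converges in law to two independent centered Gaussian variables, with variances $t$ and $2t$. Hence $\big(X^m_{i/m},\sqrt m(|X^m_{i/m}|-1)\big)$ converges in law to $(X_t,\sqrt{t/2}\,G)$, where $G$ is standard normal and independent of $X_t$. All moments are bounded, by (2.2).

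It follows from (6.1) that $m^{\beta/2}\pi^m_1f$ is, up to $o(1)$, the real or imaginary part of $B_0(\theta)m^{-\mathrm i\theta/2}$, where

$$B_0(\theta)=E\big(|G|^{\beta+\mathrm i\theta}\big)\int_0^1e^{-(1-t)/2}\,\frac{1-e^{-2t}}2\,\Big(\frac t2\Big)^{(\beta+\mathrm i\theta)/2}dt.$$

3) The claimed formulas thus hold with $B=B_0(\theta)\sum_j\lambda_jj^{-(\beta+\mathrm i\theta)/2}$. The first factor is continuous in $\theta$ and positive at $0$. The second is an entire function of $\theta$ which is not identically zero. So $B\neq0$ for all small $\theta>0$. $\square$

In particular, Theorem 4.1-a is sharp for every $\beta$, and Theorem 4.1-b fails without its differentiability assumption. Otherwise the proof of Theorem 5.1 would give an expansion with remainder $o(m^{-\beta/2})$ in these models.

## 7 CLT and the cost of the procedure

We run $J$ independent systems, each with $n$ particles, using $m_n,2m_n,\dots,Jm_n$ Euler steps per unit of time. The error of the combined procedure is

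$$\mathcal E_n=\sum_{j=1}^J\lambda_j\Psi^{n,jm_n}_Nf-\pi_Nf,\qquad \text{where }\sum_j\lambda_j=1.$$

Counting the simulated variables as in [6], we find

$$r_n=Nn\sum_j(1+jm_n)\sim C_J\,n\,m_n,\qquad C_J=NJ(J+1)/2.$$

The Richardson–Romberg weights (see [15]) are $\lambda_j=(-1)^{J-j}j^J/(j!(J-j)!)$. They satisfy $\sum_j\lambda_jj^{-i}=0$ for $1\le i<J$, and $\sum_j\lambda_jj^{-J}=(-1)^{J-1}/J!$. For $J=1$ there is no extrapolation.

**Corollary 7.1** *Assume (B-$\beta$) and take the Richardson–Romberg weights. Let $\beta'=\min(\beta,2J)$ and $m_n\sim n^{1/\beta'}$, and set*

$$T_n=(r_n/C_J)^{\frac{\beta'}{2\beta'+2}}\;\mathcal E_n,\qquad \Sigma=\Gamma_Nf\sum_j\lambda_j^2.$$

*(i) The sequence $(T_n)$ is tight.*

*(ii) If $\beta>2J$, or if $\beta=2J$ and (B$'$-$\beta$) holds, then $T_n$ converges in law to a Gaussian variable with mean $(-1)^{J-1}M_Jf/J!$ and variance $\Sigma$.*

*(iii) If $\beta<2J$ and (B$'$-$\beta$) holds, then $T_n$ converges in law to $\mathcal N(0,\Sigma)$.*

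**Proof.** The normalizing factor is equivalent to $\sqrt n$, and also to $m_n^{\beta'/2}$. By Proposition 5.2 and independence, $\sqrt n\,\mathcal E_n$ is the sum of a variable converging in law to $\mathcal N(0,\Sigma)$ and of the number $\sqrt n(\sum_j\lambda_j\pi_N^{jm_n}f-\pi_Nf)$. We apply Theorem 5.1 to this number. The weights cancel all terms with $1\le i<J$, which gives the three claims. $\square$

**Corollary 7.2** *Fix $\beta\ge1$ and any weights with sum $1$, and consider the two models of Theorem 6.1.*

*(i) Let $m_n\to\infty$ be arbitrary. If $\delta_n>0$ and $(\delta_n\mathcal E_n)$ is tight in both models, then $\delta_n=O\big(r_n^{\beta/(2\beta+2)}\big)$.*

*(ii) If $m_n\sim n^{1/\beta}$, then $\sqrt n\,\mathcal E_n$ converges in law in neither model.*

**Proof.** We use the same decomposition of $\mathcal E_n$. Its Gaussian part is non-degenerate, so tightness forces $\delta_n=O(\sqrt n)$. Then $\delta_n$ times the bias is bounded in both models, and Theorem 6.1 forces $\delta_n=O(m_n^{\beta/2})$. Hence $\delta_n^{2+2/\beta}=O(nm_n)$, which is (i).

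In (ii), the normalized bias is the real or imaginary part of $Bn^{-\mathrm i\theta/(2\beta)}$, up to $o(1)$. It has every point of $[-|B|,|B|]$ as a limit point. $\square$

**Remarks: 1)** Take $J=1$. For $\beta=1$ we have $m_n\sim n$, as in [6], where only tightness is proved for Lipschitz data. We see that the central limit theorem may then fail, and that it holds, with a centered limit, when $\mu$ is absolutely continuous.

For $\beta=2$, about $\sqrt n$ steps suffice and the rate is $r^{1/3}$. Under (B$'$-2) the limit has mean $M_1f$, which need not vanish. For $dX_t=X_tdW_t$, $X_0=1$, $h=0$ and $f(x)=x^2$, one finds $M_1f=-Ne^N/2$.

**2)** The first remark of Section 8 in [6] compares $r^{1/4}$ with the rate $r^{2/(6+q)}$ of the kernel method of Case C, when an Euler scheme is needed. It recommends the latter when $q=1$. Under (B-2) the rate $r^{1/3}$ is available, and it is faster for every $q$.

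**3)** The optimality in Corollary 7.2 concerns the procedures of this section only. Multilevel methods [8], [9] couple the stepsizes. For fixed $N$, multilevel estimation of $\gamma_Nf$ and $\gamma_N1$ reaches $r^{1/2}$ up to logarithms. Theorems 4.1, 5.1 and 6.1 describe the bias of the scheme itself, whichever way the expectations are then estimated.

## References

[1] R. Altmeyer: Estimating occupation time functionals. arXiv:1706.03418.

[2] V. Bally, D. Talay: The law of the Euler scheme for stochastic differential equations I. Probab. Th. Related Fields, **104**, 43–60 (1996).

[3] N. Bouleau, F. Hirsch: On the derivability, with respect to the initial data, of the solution of a stochastic differential equation with Lipschitz coefficients. Lecture Notes in Math., **1393**, 39–57 (1989).

[4] Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica: $L^p$ solutions of backward stochastic differential equations. Stoch. Proc. Appl., **108**, 109–129 (2003).

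[5] E. Clément, A. Kohatsu-Higa, D. Lamberton: A duality approach for the weak approximation of stochastic differential equations. Ann. Appl. Probab., **16**, 1124–1154 (2006).

[6] P. Del Moral, J. Jacod: The Monte-Carlo method for filtering with discrete-time observations: Central Limit Theorems.

[7] P. Del Moral, J. Jacod, P. Protter: The Monte-Carlo method for filtering with discrete-time observations. Probab. Th. Related Fields, **120**, 346–368 (2001).

[8] M.B. Giles: Multilevel Monte Carlo path simulation. Oper. Res., **56**, 607–617 (2008).

[9] A. Jasra, K. Kamatani, K.J.H. Law, Y. Zhou: Multilevel particle filters. SIAM J. Numer. Anal., **55**, 3068–3096 (2017).

[10] P.E. Kloeden, E. Platen: *Numerical Solution of Stochastic Differential Equations*. Springer (1992).

[11] V. Konakov, S. Menozzi: Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. arXiv:1604.00771.

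[12] N.V. Krylov, B.L. Rozovskii: Characteristics of degenerating second-order parabolic Itô equations. J. Soviet Math., **32**, 336–348 (1986).

[13] R. Mikulevicius: On the rate of convergence of simple and jump-adapted weak Euler schemes for Lévy driven SDEs. arXiv:1110.2473.

[14] R. Mikulevicius, E. Platen: Rate of convergence of the Euler approximation for diffusion processes. Math. Nachr., **151**, 233–239 (1991).

[15] G. Pagès: Multi-step Richardson–Romberg extrapolation: remarks on variance control and complexity. Monte Carlo Methods Appl., **13**, 37–70 (2007).

[16] S. Peng: A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim., **28**, 966–979 (1990).

[17] P. Protter, L. Qiu, J. San Martín: Asymptotic error distribution for the Euler scheme with locally Lipschitz coefficients. arXiv:1709.04480.

[18] D. Talay, L. Tubaro: Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., **8**, 483–509 (1990).

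[19] J. Zhang: A numerical scheme for BSDEs. Ann. Appl. Probab., **14**, 459–488 (2004).
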